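\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,cite}
\usepackage[margin=1in]{geometry}

\def\1{{\bf 1}}
\def\g{{\bf g}}
\def\R{\mathbb{R}}
\def\He{\mathrm{He}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cT{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Closing the duality gap of the negative spherical perceptron\\ takes multipliers of degree $n^{1/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}}\vspace*{0.1in}

Stojnic's bounds on the storage capacity of the spherical perceptron come from a min-max problem in a weight vector $x$ and a multiplier $\lambda$. At a positive threshold $\kappa$, a single constant $\lambda$ shows that a set of patterns cannot be stored. At a negative threshold, $\lambda$ has to depend on $x$. We ask for the least degree of a polynomial map $\lambda(x)$ that suffices. This degree is $0$ for $\kappa>0$ and $1$ for $\kappa=0$. We prove that for every fixed $\kappa<0$, with proportionally many Gaussian patterns in dimension $n$ above Gardner's bound, it is $n^{1/4}$ up to a power of $\log n$. The lower bound holds for every set of nearly orthogonal patterns with entries of moderate size. It assumes no sum-of-squares structure, so it applies in particular to the Lasserre hierarchy. We also determine, up to logarithms and for every $\kappa<0$, how the degree decreases when the number of patterns grows faster than $n$.

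\vspace*{0.25in}\noindent{\bf Index Terms: Negative spherical perceptron; duality gap; polynomial multipliers}.

\section{Introduction}

Let $H$ be an $m\times n$ matrix whose rows $h_1,\dots,h_m$ are the patterns. Put $\alpha=m/n$ and $t_i=t_i(x)=\langle h_i,x\rangle$. The spherical perceptron with threshold $\kappa$ stores the patterns if the system
\begin{equation}
Hx\geq\kappa\1,\qquad \|x\|_2=1\label{eq:sys}
\end{equation}
has a solution. In \cite{Sto13a,Sto13b} Stojnic studies (\ref{eq:sys}) through
\begin{equation}
\xi_n=\min_{\|x\|_2=1}\ \max_{\|\lambda\|_2=1,\ \lambda\geq0}\ \lambda^T(\kappa\1-Hx).\label{eq:xi}
\end{equation}
The system is infeasible exactly when $\xi_n>0$, and then $\xi_n=\min_{\|x\|_2=1}\|(\kappa\1-Hx)_+\|_2$.

For $\kappa>0$ the problem is essentially convex, and one $\lambda$ works against all $x$. For $\kappa<0$ this never happens, and \cite{Sto13b} ends by suggesting that the nature of the problem changes at $\kappa=0$. We measure that change by asking how nonlinear the dependence of $\lambda$ on $x$ has to be.

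A \emph{multiplier of degree $D$} is a list of polynomials $\lambda_1,\dots,\lambda_m$ on $\R^n$, of degree at most $D$, such that
\begin{equation}
\lambda(x)\geq0\quad\mbox{and}\quad\lambda(x)^T(\kappa\1-Hx)>0\qquad\mbox{whenever }\|x\|_2=1.\label{eq:mult}
\end{equation}
The coefficients may depend on $H$ in any way. The inequalities only have to be true, and need not be easy to verify. Let $D_*=D_*(H,\kappa)$ be the least degree of a multiplier, with $D_*=\infty$ if there is none.

For Gaussian patterns and a fixed $\alpha$ above Gardner's bound, we will see that with probability tending to one
\begin{equation}
D_*=0\ \ \mbox{if }\kappa>0,\qquad D_*=1\ \ \mbox{if }\kappa=0,\qquad \frac{c\,n^{1/4}}{\log^5n}\leq D_*\leq Cn^{1/4}\ \ \mbox{if }\kappa<0.\label{eq:tri}
\end{equation}
The main work is in the lower bound. The same argument turns out to be tight at all larger densities. Let $z_k$ be the largest zero of the probabilists' Hermite polynomial $\He_k$, so that $z_1=0$, $z_2=1$, $z_3=\sqrt3$, and set
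\begin{equation}
\Delta_k=n^{1/4}\alpha^{-1/(4k-2)}.\label{eq:Delta}
\end{equation}
If $\kappa<0$ and $z_k<|\kappa|\leq z_{k+1}$, then $D_*$ equals $\Delta_k$ up to logarithmic factors, from a large constant $\alpha$ until $\Delta_k$ reaches $1$.

Section \ref{sec:known} collects earlier work and the easy case $\kappa\geq0$. Section \ref{sec:neg} constructs a multiplier for arbitrary patterns. Section \ref{sec:lower} proves the lower bound and (\ref{eq:tri}). Section \ref{sec:upper} treats large $\alpha$, and Section \ref{sec:conc} lists what remains open.

\section{Known results}\label{sec:known}

Throughout, $Z$ is a standard normal variable and ``the sphere'' is the unit sphere of $\R^n$. Let $f_{gar}(\kappa)=E(Z+\kappa)_+^2$. For $\kappa\geq0$ the storage capacity is $1/f_{gar}(\kappa)$ \cite{Gar88,ST03}. The following half of that statement holds for either sign of $\kappa$.

\begin{theorem}[\cite{Sto13a}]\label{thm:sto}
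Let $H$ have i.i.d.\ standard normal entries. Fix $\kappa$, $\alpha>1/f_{gar}(\kappa)$ and $\epsilon>0$. With probability tending to one, $\xi_n\geq(\sqrt{\alpha f_{gar}(\kappa)}-1-\epsilon)\sqrt n$.
\end{theorem}

The first two cases of (\ref{eq:tri}) are linear programming duality.

\begin{lemma}
Suppose that (\ref{eq:sys}) is infeasible. Then $D_*=0$ if $\kappa>0$, and $D_*=1$ if $\kappa=0$.
\end{lemma}
\begin{proof}
If $\kappa>0$, rescaling shows that $Hx\geq\kappa\1$ has no solution in the unit ball. The minimax theorem, applied on the ball and the simplex, gives a constant multiplier. If $\kappa=0$, then $H$ is injective, and Stiemke's lemma gives $\lambda^0$ with positive entries and $H^T\lambda^0=0$. For small $\epsilon>0$, the map $\lambda(x)=\lambda^0-\epsilon Hx$ satisfies (\ref{eq:mult}). No constant works when $\kappa\leq0$, as one sees by adding (\ref{eq:mult}) at $x$ and at $-x$.
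\end{proof}

Four lines of work are related to ours.

1) For $\kappa<0$, Gardner's bound was lowered in \cite{Sto13b}, and the capacity was studied further in \cite{FP16,MZZ21,Sto23}. Recent preprints give the free energy of the spherical perceptron and a sharp feasibility threshold at $\kappa=-1$ \cite{OAI26}. These works ask when (\ref{eq:sys}) is feasible. They do not address the form of a dual solution.

2) Lagrangian duals with polynomial multipliers appear in Kim, Kojima and Waki \cite{KKW05}. The Lasserre hierarchy \cite{Las01} asks for more, namely an identity $-1=s_0+\sum_is_i\cdot(t_i-\kappa)$ on the sphere in which all $s_i$ are sums of squares. Then $(s_1,\dots,s_m)$ is a multiplier, so such an identity has degree at least $D_*$. See \cite{BGH26} for general degree bounds on identities of this kind. Our concern is the dependence on the dimension for one random system.

3) The closest lower bounds that we know are for sum-of-squares proofs. Ghosh, Jeronimo, Jones, Potechin and Rajendran \cite{GJJPR20} show that degree $n^{\delta}$, with a small $\delta=\delta(\epsilon)$, cannot refute the equations $t_i^2=1$ when $m\leq n^{3/2-\epsilon}$. This gives a Lasserre lower bound for (\ref{eq:sys}) when $\kappa\leq-1$. Diakonikolas, Karmalkar, Pang and Potechin \cite{DKPP24} treat general moment constraints on the $t_i$, at degree $(\log n)^{1/2-o(1)}$. Both papers construct functionals that are nonnegative on squares. That does not rule out (\ref{eq:mult}), which allows every polynomial that is nonnegative on the sphere.

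4) We borrow three ideas. The quadratic saving that Chebyshev polynomials offer at the end of an interval is the one behind the approximate degree of OR \cite{NS94}. Interpolation at the squares, with extra nodes to force decay, is taken from \v{S}palek's dual polynomial for OR \cite{Spa08}. Matching Gaussian moments by Hermite quadrature is the standard source of hard instances in non-Gaussian component analysis \cite{DKS17}. There, $2k$ matched moments lead to the sample size $n^{k+1/2}$ (see \cite{DKPP24}). This is the value of $m$ at which $\Delta_k=1$, so that endpoint of (\ref{eq:Delta}) is expected. Our contribution is the order of the degree before the endpoint.

We use the Sudakov--Fernique inequality, Gaussian concentration, symmetrization, the contraction principle and the bounded differences inequality in their usual forms \cite{BLM13}. We also use Gaussian hypercontractivity \cite{Jan97}: a polynomial $\phi$ of degree at most $D$ in a Gaussian vector satisfies $\|\phi\|_4\leq3^{D/2}\|\phi\|_2$. By H\"older's inequality this gives
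\begin{equation}
\|\phi\|_2\leq3^D\|\phi\|_1.\label{eq:hyper}
\end{equation}
The next estimate is also standard.

\begin{lemma}\label{lem:unif}
Let the $h_i$ be i.i.d.\ with $E\|h_i\|_2^2=n$. Let $w:\R^n\to[0,2]$ be measurable, and let $\varphi:\R\to[-M,M]$ be $M$-Lipschitz. There is an absolute constant $C$ such that, with probability at least $1-e^{-n}$,
\[
\sup_{\|x\|_2=1}\Big|\frac1m\sum_iw(h_i)\varphi(t_i)-E\,w(h_1)\varphi(t_1)\Big|\leq\frac{CM}{\sqrt\alpha}.
\]
\end{lemma}
\begin{proof}
Symmetrize with random signs $\epsilon_i$ and apply contraction to the maps $t\mapsto w(h_i)(\varphi(t)-\varphi(0))$. The mean of the supremum is at most $CMm^{-1}(E\|\sum_i\epsilon_ih_i\|_2+\sqrt m)\leq 2CM\sqrt{n/m}$. One row changes the supremum by at most $4M/m$, so the bounded differences inequality finishes the proof.
\end{proof}

\section{Negative $\kappa$}\label{sec:neg}

From now on $\kappa<0$. Let $\cT_d$ be the Chebyshev polynomial of degree $d\geq2$, and define
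\[
F_d(u)=\frac{1-\cT_d(1-2u)}{2d^2u}=\prod_{j=1}^{d-1}\Big(1-\frac{u}{\sin^2(j\pi/d)}\Big).
\]
This is the Fej\'er kernel: $F_d(\sin^2\phi)=\sin^2(d\phi)/(d^2\sin^2\phi)$. Its smallest zero $\sin^2(\pi/d)$ lies in $[4/d^2,\pi^2/d^2]$. The two formulas therefore give
\begin{align}
0\leq F_d(u)&\leq\min\{1,1/(d^2u)\}&&\mbox{for }0\leq u\leq1,\label{eq:F1}\\
F_d(u)&\geq1+d^2|u|/\pi^2&&\mbox{for }u\leq0,\label{eq:F2}\\
F_d(u)&\leq1-d^2u/\pi^2&&\mbox{for }0\leq u\leq1/d^2.\label{eq:F3}
\end{align}

\begin{theorem}\label{thm:det}
Let $H$ be any matrix, let $\kappa<0$, and put $L=|\kappa|+\max_i\|h_i\|_2$.

(a) If $\xi_n>0$, then $D_*\leq(\pi L\sqrt m/\xi_n)^{1/2}$.

(b) If (\ref{eq:sys}) is infeasible at the threshold $\kappa-\delta$, where $\delta>0$, then $D_*\leq\sqrt{L/\delta}\,\log(4m)$.
\end{theorem}
\begin{proof}
Put $u_i=(t_i-\kappa)/L$ and $\lambda_i=F_d(u_i)$. These polynomials have degree $d-1$. On the sphere $u_i\leq1$, so $\lambda_i\geq0$, and
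\begin{equation}
\frac1L\lambda^T(\kappa\1-Hx)=-\sum_iu_iF_d(u_i)=\frac1{2d^2}\sum_i\big(\cT_d(1-2u_i)-1\big).\label{eq:cheb}
\end{equation}
By (\ref{eq:F1}) and (\ref{eq:F2}), this is at least $d^2\xi_n^2/(\pi^2L^2)-m/d^2$. For (a), let $d$ be the least integer with $d^2>\pi L\sqrt m/\xi_n$. We have $d\geq2$ because $\xi_n\leq L\sqrt m$.

For (b), put $y=\sqrt{\delta/L}$. Infeasibility forces $y\leq1$. At each unit $x$ some $u_i$ is below $-y^2$, and for that index $\cT_d(1-2u_i)\geq\frac12(1+2y)^d\geq\frac12e^{dy}$. Every other term of the last sum in (\ref{eq:cheb}) is at least $-2$. Take $d=\lceil y^{-1}\log(4m)\rceil$.
\end{proof}

For patterns of length about $\sqrt n$, the theorem gives degree about $n^{1/4}$. Nonconvexity alone does not force such a degree. Suppose that the patterns come in pairs $\pm h_i$ and that the hypothesis of (b) holds. With $\theta=|\kappa|$, we have $\sum_i(\theta^{2d}-t_i^{2d})<0$ on the sphere as soon as $(1+\delta/\theta)^{2d}\geq m$. The polynomial $\theta^{2d}-t^{2d}$ is $\theta^2-t^2$ times a sum of squares, and
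\[
2\theta(\theta^2-t^2)=(\theta+t)(\theta-t)^2+(\theta-t)(\theta+t)^2.
\]
So for paired patterns and fixed $\kappa,\delta$ we get $D_*=O(\log m)$. A lower bound must show that generic patterns cannot help one another in any such way.

\section{Bounding the degree from below when $\kappa<0$}\label{sec:lower}

Fix an integer $k\geq1$ with $z_k<|\kappa|$. The choice $k=1$ is always allowed. Fix also $A\geq1$, and assume that $m\geq n$ and
\begin{equation}
|\langle h_i,h_j\rangle-n\delta_{ij}|\leq A\sqrt{n\log n},\qquad|H_{in}|\leq A\sqrt{\log n}\qquad\mbox{for all }i,j.\label{eq:inc}
\end{equation}
In this section constants and $o(1)$ terms depend only on $k,\kappa,A$, and $n$ is large. Let $D$ be an integer with
\begin{equation}
1\leq D\leq\Delta_k/\log^5n.\label{eq:Drange}
\end{equation}
In particular $m\leq n^{k+1/2}$.

Let $S_i$ be the set of unit vectors with $t_i\geq\kappa$. We will build one linear functional $\cL$, with $\cL(1)>0$, that is nonnegative on every polynomial of degree at most $D$ that is nonnegative on some $S_i$. It averages over a Gaussian vector to which we add rare long steps in the directions of the patterns. To a polynomial of degree $D$, these steps hide the part of the Gaussian law that lies below $\kappa$.

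\subsection{One pattern}

Fix $\theta$ with $z_k<\theta<|\kappa|$.

\begin{lemma}\label{lem:T}
There is a finitely supported random variable $T\geq-\theta$ with $ET^r=EZ^r$ for all $r\leq2k$.
\end{lemma}
\begin{proof}
Let $J$ be the symmetric tridiagonal matrix indexed by $0,\dots,k$ with $J_{r-1,r}=\sqrt r$, and with zero diagonal except for $J_{kk}$. Its leading $k\times k$ block has characteristic polynomial $\He_k$, so the eigenvalues of this block exceed $-\theta$. By the Schur complement criterion, $J+\theta I$ is positive definite when $J_{kk}$ is large. Let the law of $T$ be the spectral measure of $J$ at the index $0$. Then $ET^r=(J^r)_{00}$ is a sum over closed walks of length $r$ from $0$. For $r\leq2k$, such a walk can neither use the loop at $k$ nor go beyond $k$. The sum is therefore the same as for the infinite Jacobi matrix of the normal law.
\end{proof}

The remaining moments can be matched by small signed weights placed far to the right.

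\begin{lemma}\label{lem:nu}
There is $C_0\geq1$, depending only on $k$ and the law of $T$, with the following property. For all $D\geq1$ and $\ell\geq C_0$ there are real numbers $\nu(j)$, $j=1,2,\dots$, finitely many of them nonzero, such that
\begin{equation}
|\nu(j)|\leq C_0\,\ell^{-(2k+1)}j^{-4}e^{-j/(2D)}\label{eq:nubound}
\end{equation}
and, for every univariate polynomial $f$ of degree at most $D$,
\begin{equation}
Ef(Z)=Ef(T)+\sum_{j\geq1}\nu(j)\,Ef(T+\ell j).\label{eq:nuid}
\end{equation}
\end{lemma}
\begin{proof}
The function $b(s)=e^{s^2/2}/Ee^{sT}-1$ is analytic near $0$. By Lemma \ref{lem:T}, $b(s)=\sum_{r\geq2k+1}b_rs^r$ with $|b_r|\leq C^r$. Put $f_T(t)=Ef(t+T)$. On polynomials, convolution with a law acts as its moment generating function evaluated at $d/dt$. Hence
\[
Ef(Z)-Ef(T)=\sum_{r\geq2k+1}b_rf_T^{(r)}(0).
\]
Let $\Lambda_j$, $j\in\Xi$, be the Lagrange basis for the nodes $\Xi=\{1,4,9,\dots,D^2\}\cup\{2,3,5,6\}$. Then $f_T(t)=\sum_{j\in\Xi}f_T(\ell j)\Lambda_j(t/\ell)$. So (\ref{eq:nuid}) holds with
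\[
\nu(j)=\sum_{r\geq2k+1}b_r\ell^{-r}\Lambda_j^{(r)}(0)\quad\mbox{for }j\in\Xi,
\]
and $\nu(j)=0$ otherwise. Now $\Lambda_j(t)=\Lambda_j(0)\prod_{j'\neq j}(1-t/j')$ and $\sum_{j'\in\Xi}1/j'<3$, so $|\Lambda_j^{(r)}(0)|\leq3^r|\Lambda_j(0)|$. For $\ell\geq6C$ we obtain $|\nu(j)|\leq2(3C/\ell)^{2k+1}|\Lambda_j(0)|$.

It remains to bound $|\Lambda_j(0)|=\prod_{j'\neq j}j'/|j'-j|$. If $j=s^2$, the square nodes contribute
\[
\prod_{r\leq D,\ r\neq s}\frac{r^2}{|r^2-s^2|}=\frac{2(D!)^2}{(D-s)!\,(D+s)!}=2\prod_{r=1}^s\Big(1-\frac s{D+r}\Big)\leq2e^{-j/(2D)},
\]
and the other four nodes contribute $O(j^{-4})$. If $j\in\{2,3,5,6\}$, then $|\Lambda_j(0)|$ is bounded uniformly in $D$, because $\prod_{r\geq1}(1-j/r^2)$ converges to a nonzero limit. This proves (\ref{eq:nubound}).
\end{proof}

\subsection{All patterns at once}

Set
\begin{equation}
R=D^2\log^2n,\qquad\ell=\frac{\sqrt n}{R\log^2n},\qquad p=4C_0\,\ell^{-(2k+1)}.\label{eq:par}
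\end{equation}
By (\ref{eq:Drange}), $\alpha^{1/(2k-1)}\log^6n\leq\ell\leq\sqrt n$. Hence $\ell p=o(1)$, the numbers $m$, $R$ and $1/p$ are at most $n^{k+1}$, and
\begin{equation}
pm=4C_0R^2\log^4n\cdot\frac{\alpha}{\ell^{2k-1}}\leq\frac{4C_0R^2}{\log^2n}.\label{eq:pm}
\end{equation}
Let $\tau$ be the probability law on $\{0,1,2,\dots\}$ with $\tau(j)=pj^{-4}$ for $j\geq1$. Its mean $\mu$ and its variance are both at most $2p$.

Let $h_i'\in\R^{n-1}$ be $h_i$ without its last coordinate, and let $a_i=h_i'/\|h_i'\|_2$. By (\ref{eq:inc}), $\|h_i'\|_2=(1+o(1))\sqrt n$, and $|\langle a_i,a_j\rangle|\leq\rho:=2A\sqrt{(\log n)/n}$ for $i\neq j$. Define a norm on $\R^m$ by
\[
N(u)=\max\Big\{\|u\|_2,\ \Big\|\sum_ju_ja_j\Big\|_2,\ \frac1\rho\max_i\Big|\sum_{j\neq i}\langle a_i,a_j\rangle u_j\Big|\Big\}.
\]
Every coordinate vector $e_j$ has $N(e_j)=1$. For $\eta\in\{0,1,2,\dots\}^m$ put
\[
\bar\eta=\eta-\mu\1,\qquad v(\eta)=\ell\sum_j\bar\eta_ja_j,\qquad W(\eta)=e^{-N(\bar\eta)/(2D)}\prod_j\tau(\eta_j).
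\]
The exponential factor suppresses those $\eta$ for which the steps disturb other constraints. Its rate is chosen to match the decay in (\ref{eq:nubound}).

The last coordinate is used to return to the sphere. Let $\varepsilon=\log^{-2}n$ and $\sigma=(1-3\varepsilon)/\sqrt n$. Given a polynomial $f(x',x_n)$ on $\R^{n-1}\times\R$, delete the monomials that are odd in $x_n$, replace $x_n^2$ by $1-\|x'\|_2^2$, and put $x'=\sigma y$. Call the result $\tilde f(y)$. The map $f\mapsto\tilde f$ is linear and does not increase the degree. When $\|\sigma y\|_2\leq1$, $\tilde f(y)$ is the average of $f$ over the two points of the sphere with $x'=\sigma y$.

With $\g$ a standard Gaussian vector in $\R^{n-1}$, define
\begin{equation}
\cL(f)=\sum_\eta W(\eta)\,E\tilde f(\g+v(\eta)).\label{eq:L}
\end{equation}
Since $W$ decays exponentially, this series and those below converge absolutely. Clearly $\cL(1)>0$.

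\begin{lemma}\label{lem:pos}
If $f$ has degree at most $D$ and is nonnegative on $S_i$ for some $i$, then $\cL(f)\geq0$.
\end{lemma}
\begin{proof}
\emph{Step 1: replacing $Z$ by $T$.} Write $\g=Za_i+\g'$, where $\g'$ is a standard Gaussian vector in $a_i^\perp$ independent of $Z$. With $T$ independent of $\g'$, let
\[
\Gamma(\eta)=E\tilde f(Ta_i+\g'+v(\eta)).
\]
This is a polynomial in $\eta$ of degree at most $D$. Since $v(\eta+je_i)=v(\eta)+\ell ja_i$, identity (\ref{eq:nuid}) gives $E\tilde f(\g+v(\eta))=\Gamma(\eta)+\sum_j\nu(j)\Gamma(\eta+je_i)$. Therefore
\[
\cL(f)=\sum_\eta W'(\eta)\Gamma(\eta),\qquad W'(\eta)=W(\eta)+\sum_{j=1}^{\eta_i}\nu(j)W(\eta-je_i).
\]
If $\eta_i=0$, then $W'(\eta)=W(\eta)$. If $\eta_i=s\geq1$, the triangle inequality for $N$ gives $W(\eta-je_i)/W(\eta)\leq e^{j/(2D)}\tau(s-j)/\tau(s)$. By (\ref{eq:nubound}) and (\ref{eq:par}),
\[
\Big|\frac{W'(\eta)}{W(\eta)}-1\Big|\leq\frac p4\sum_{j=1}^s\frac{\tau(s-j)}{j^4\tau(s)}\leq\frac p4\Big(\frac1p+\sum_{j=1}^{s-1}\Big(\frac1j+\frac1{s-j}\Big)^4\Big)\leq\frac{1+18p}4\leq\frac12.
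\]
Thus
\begin{equation}
\tfrac12W\leq W'\leq\tfrac32W.\label{eq:WW}
\end{equation}

\emph{Step 2: $\Gamma\geq0$ on $G=\{\eta:N(\bar\eta)\leq R\}$.} Let $\eta\in G$. Then $\|v(\eta)\|_2\leq\ell R=\varepsilon\sqrt n$. Since $\eta_i\geq0$,
\[
\langle a_i,v(\eta)\rangle\geq-\ell\mu-\ell\rho R=-o(1).
\]
Fix a value of $T$ and put $y=Ta_i+\g'+v(\eta)$. Let $\Omega$ be the event that $\|\g'\|_2$ is within $\varepsilon\sqrt n$ of $\sqrt n$. By Gaussian concentration, $P(\Omega^c)\leq2e^{-\varepsilon^2n/4}$. On $\Omega$, $\|y\|_2$ is within $3\varepsilon\sqrt n$ of $\sqrt n$, so $1-6\varepsilon\leq\|\sigma y\|_2\leq1$. The two points of the sphere with $x'=\sigma y$ then have $x_n^2\leq12\varepsilon$. At both of them
\[
t_i=\sigma\|h_i'\|_2\big(T+\langle a_i,v(\eta)\rangle\big)+H_{in}x_n\geq-\theta-o(1)-A\sqrt{12/\log n}>\kappa.
\]
So the polynomial $\phi(\g')=\tilde f(y)$ is nonnegative on $\Omega$. By Cauchy--Schwarz, (\ref{eq:hyper}) and $D\leq n^{1/4}$,
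\[
E\phi\geq E|\phi|-2E\big[|\phi|1_{\Omega^c}\big]\geq\|\phi\|_2\big(3^{-D}-2P(\Omega^c)^{1/2}\big)\geq0.
\]
Averaging over $T$ gives $\Gamma(\eta)\geq0$. Put $\Sigma=\sum_{\eta\in G}W(\eta)\Gamma(\eta)\geq0$.

\emph{Step 3: the weight of $G_0=\{\eta:N(\bar\eta)\leq R/4\}$.} Let $\eta$ have the product law $\tau^{\otimes m}$. The first two terms in the definition of $N(\bar\eta)$ have second moment at most $2pm$. The third is a maximum of $m$ sums whose coefficients lie in $[-1,1]$. By symmetrization and the maximal inequality for Rademacher sums, its mean is at most $2\sqrt{2\log(2m)}\,E\|\bar\eta\|_2$. So (\ref{eq:pm}) gives $EN(\bar\eta)\leq C\sqrt{pm\log n}=o(R)$. By Markov's inequality $\tau^{\otimes m}(G_0)\geq1/2$, and hence
\begin{equation}
\sum_{\eta\in G_0}W(\eta)\geq\tfrac12e^{-R/(8D)}.\label{eq:G0}
\end{equation}

\emph{Step 4: the contribution from outside $G$.} Let $\mathcal B$ be the set of $\zeta\in\{0,1,\dots\}^m$ with $\|\zeta\|_1\leq D$. It has at most $(2m)^D$ elements. For $\eta^0\in G_0$ and $\zeta\in\mathcal B$ we have $\eta^0+\zeta\in G$. Since $\tau(j+1)\geq p\,\tau(j)$ for all $j\geq0$, we also have
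\begin{equation}
W(\eta^0)\leq2p^{-D}W(\eta^0+\zeta).\label{eq:shift}
\end{equation}
Newton's formula, with forward differences $\nabla$, reads
\[
\Gamma(\eta)=\sum_{\zeta\in\mathcal B}\nabla^\zeta\Gamma(\eta^0)\prod_j\binom{\eta_j-\eta^0_j}{\zeta_j}.
\]
Here $|\nabla^\zeta\Gamma(\eta^0)|\leq2^D\max_{\zeta'\in\mathcal B}\Gamma(\eta^0+\zeta')$, and $|\binom ar|\leq|a|^r$ for every integer $a$. Therefore
\[
|\Gamma(\eta)|\leq\big(2+2\|\eta-\eta^0\|_1\big)^D\sum_{\zeta\in\mathcal B}\Gamma(\eta^0+\zeta).
\]
Let $\eta\notin G$ and $s=N(\bar\eta)>R$. Then $\|\eta-\eta^0\|_1\leq\sqrt m\,(s+R/4)$, so $2+2\|\eta-\eta^0\|_1\leq3s\sqrt m$. Multiply the last display by $W(\eta^0)$ and sum over $\eta^0\in G_0$. With (\ref{eq:G0}) and (\ref{eq:shift}) this yields
\[
|\Gamma(\eta)|\leq4e^{R/(8D)}\big(6m^{3/2}s/p\big)^D\,\Sigma.
\]
The function $s^De^{-s/(2D)}$ decreases for $s\geq2D^2$, and $R\geq2D^2$. As $\tau^{\otimes m}$ has total mass one,
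\[
\sum_{\eta\notin G}W(\eta)|\Gamma(\eta)|\leq4\Big(\frac{6m^{3/2}R}p\,e^{-\frac38\log^2n}\Big)^D\Sigma\leq\frac\Sigma3.
\]
The last inequality holds because $m$, $R$ and $1/p$ are polynomially bounded. By (\ref{eq:WW}), $\cL(f)\geq\frac12\Sigma-\frac32\cdot\frac13\Sigma=0$.
\end{proof}

The construction gives the following theorem.

\begin{theorem}\label{thm:lower}
Fix $k\geq1$, $\kappa<-z_k$ and $A\geq1$. For all large $n$, every matrix $H$ with $m\geq n$ rows that satisfies (\ref{eq:inc}) has
\[
D_*(H,\kappa)\geq\big\lfloor\Delta_k/\log^5n\big\rfloor.
\]
The same bound holds for the degree of any Lasserre refutation of (\ref{eq:sys}).
\end{theorem}
\begin{proof}
Let $D$ be the right side. We may assume $D\geq1$. Suppose that $\lambda$ is a multiplier of degree $D-1$, and put $f_i=\lambda_i\cdot(t_i-\kappa)$. Then $f_i\geq0$ on $S_i$. By compactness, $\sum_if_i\leq-\gamma$ on the sphere for some $\gamma>0$. The polynomial $f_0=-\gamma-\sum_{i\geq1}f_i$ is thus nonnegative on $S_1$. Lemma \ref{lem:pos} gives $0\leq\sum_{i\geq0}\cL(f_i)=-\gamma\cL(1)<0$, a contradiction. The last claim follows from point 2) of Section \ref{sec:known}.
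\end{proof}

If $H$ has i.i.d.\ standard normal or uniform $\pm1$ entries and $m\leq n^{k+1/2}$, then Bernstein's inequality and a union bound give (\ref{eq:inc}), with a suitable $A=A(k)$, with probability tending to one. We can now answer our question in the linear regime of \cite{Sto13b}.

\begin{theorem}\label{thm:linear}
Let $H$ have i.i.d.\ standard normal entries. Fix $\kappa<0$ and $\alpha>1/f_{gar}(\kappa)$. There are $c,C>0$, depending on $\kappa$ and $\alpha$, such that with probability tending to one
\[
\frac{c\,n^{1/4}}{\log^5n}\leq D_*\leq Cn^{1/4}.
\]
The same holds for uniform $\pm1$ entries if $-1<\kappa<0$ and $\alpha$ is a large enough constant.
\end{theorem}
\begin{proof}
Here $\alpha>2$, so the lower bound follows from Theorem \ref{thm:lower} with $k=1$. The upper bound follows from Theorem \ref{thm:det}(a) once $\xi_n\geq c\sqrt n$. For normal entries this is Theorem \ref{thm:sto}.

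For $\pm1$ entries let $\varphi(t)=\min\{(\kappa-t)_+,1\}$. For any unit $x$, the first three moments of $t_1$ are $0,1,0$. By Cauchy--Schwarz and Khintchine's inequality,
\[
2(1+\kappa)=E(\kappa-t_1)(t_1-1)^2\leq E\,\varphi(t_1)(1+|t_1|)^3\leq C\big(E\varphi(t_1)\big)^{1/2}.
\]
For large $\alpha$, Lemma \ref{lem:unif} then gives $\sum_i\varphi(t_i)\geq cm$ on the whole sphere. Hence $\xi_n\geq c\sqrt m$.
\end{proof}

The Gaussian statement extends to any fixed $\alpha\geq1$ at which $\xi_n\geq c\sqrt n$ with probability tending to one. This includes the smaller densities covered by the lifted bound of \cite{Sto13b}. For $\pm1$ entries the restriction $\kappa>-1$ is necessary, since otherwise a coordinate vector solves (\ref{eq:sys}).

\section{Lowering the degree when $\alpha$ is large}\label{sec:upper}

We now show that Theorem \ref{thm:lower} is tight at every density. Let $H$ have i.i.d.\ standard normal entries, and let $k$ be determined by $z_k<|\kappa|\leq z_{k+1}$. Assume $\alpha_0\leq\alpha\leq n^{k-1/2}$, where $\alpha_0$ is a large constant. In this section all constants depend only on $\kappa$.

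Let $\cM_D$ be the set of polynomials $f$ such that $f\geq\sum_i\lambda_i\cdot(t_i-\kappa)$ on the sphere, for some polynomials $\lambda_i$ of degree at most $D$ that are nonnegative on the sphere. This is a convex cone, and it contains every polynomial that dominates one of its members on the sphere. Multiplication by a square of degree $e$ maps $\cM_D$ into $\cM_{D+e}$. If $\cM_D$ contains a negative constant, then $D_*\leq D$.

\subsection{A damped Hermite polynomial}

Let $q(t)=\He_{k+1}(t)/(t+z_{k+1})$ and $P_0(t)=(t-\kappa)q(t)^2$. The polynomial $q$ has degree $k$, so it is orthogonal to $\He_{k+1}$. Hence
\[
EP_0(Z)=-\gamma_0,\qquad\gamma_0=(z_{k+1}-|\kappa|)\,Eq(Z)^2\geq0.
\]
Given an integer $d\geq2$ and a number $\ell\geq1$, put
\[
L=\ell d^2,\qquad u=(t-\kappa)/L,\qquad P(t)=P_0(t)\,(1-u)\,F_d(u)^{2k+2}.
\]
With $Q=q(t)F_d(u)^{k+1}$ we have $P=(t-\kappa)(1-u)^2Q^2+(\kappa+L-t)u^2Q^2$. Counting degrees gives
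\begin{equation}
\kappa+L-t_i\in\cM_D\quad\Longrightarrow\quad P(t_i)\in\cM_{D+(2k+2)d}.\label{eq:rule}
\end{equation}

When $\gamma_0=0$ we will also need a function $w:\R\to[0,2]$ with
\[
E\,w(Z)Z<0,\qquad E\,w(Z)\He_r(Z)=0\quad\mbox{for }2\leq r\leq2k+1.
\]
Since the $\He_r$ are linearly independent on $[-1,1]$, we can take $w-1$ to be a small multiple of a suitable polynomial on $[-1,1]$, and zero elsewhere. Finally, put
\[
\hat h_j=\frac{h_j}{\|h_j\|_2},\qquad B=\sqrt{2\log\alpha},\qquad\beta=\frac{B^{2k+1}}{\sqrt\alpha},\qquad\delta(\ell)=\beta+\frac{\ell^{2k-1}}\alpha.
\]

\begin{lemma}\label{lem:P}
There are constants $\gamma_1,\gamma_2,C_1>0$ such that, with probability tending to one, the following holds for all $d\geq2$, all $\ell\geq1$ and all unit $x$:
\begin{equation}
\frac1m\sum_iP(t_i)\leq-\gamma_0-\frac{\gamma_1}\ell+C_1\delta(\ell).\label{eq:U1}
\end{equation}
If $\gamma_0=0$, then in addition, for every $j$,
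\begin{equation}
\frac1{m-1}\sum_{i\neq j}w(\langle h_i,\hat h_j\rangle)P(t_i)\leq-\gamma_2\langle\hat h_j,x\rangle+C_1\delta(\ell).\label{eq:U2}
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi(t)$ be the value of $P_0$ at the point of $[-2B,2B]$ nearest to $t$. Let $\chi(t)=\pi^{-2}(t-\kappa)(\kappa+1-t)P_0(t)$ on $[\kappa,\kappa+1]$, and $\chi=0$ elsewhere. Then $\chi\geq0$, and neither function depends on $d$ or $\ell$. We claim that for all real $t$
\begin{equation}
P(t)\leq\psi(t)-\chi(t)/\ell+C\ell^{2k-1}(t-B)_+^2.\label{eq:point}
\end{equation}
By (\ref{eq:F1}) and (\ref{eq:F2}), the factor $(1-u)F_d(u)^{2k+2}$ is at least $1$ for $t\leq\kappa$, where $P_0\leq0$, and at most $1$ for $t\geq\kappa$, where $P_0\geq0$. On $[\kappa,\kappa+1]$ it is at most $1-(t-\kappa)/(\pi^2\ell)$, by (\ref{eq:F3}). So $P\leq P_0-\chi/\ell$ everywhere. This proves (\ref{eq:point}) for $t\leq2B$, because $P_0$ increases on $(-\infty,-2B]$ when $\alpha_0$ is large. For $t>2B$ we have $\psi(t)\geq0$ and $\chi(t)=0$. There, (\ref{eq:F1}) and the sign of $1-u$ give
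\[
P(t)\leq P_0(t)\min\{1,\ell/t\}^{2k+2}\leq C\min\{t,\ell\}^{2k+1}\leq4C\ell^{2k-1}(t-B)^2.
\]
This proves the claim.

Next, $\|(Hx-B\1)_+\|_2$ is the maximum of $y^T(Hx-B\1)$ over $y\geq0$ with $\|y\|_2\leq1$. The Sudakov--Fernique inequality gives
\[
E\max_{\|x\|_2=1}\|(Hx-B\1)_+\|_2\leq\sqrt n+\sqrt{mE(Z-B)_+^2}\leq\sqrt n+\sqrt{me^{-B^2/2}}=2\sqrt n.
\]
By Gaussian concentration, $\sum_i(t_i-B)_+^2\leq9n$ on the whole sphere with probability at least $1-e^{-n/2}$. The last term of (\ref{eq:point}) thus contributes $O(\ell^{2k-1}/\alpha)$ to both averages.

The function $\psi$ has supremum norm and Lipschitz constant $O(B^{2k+1})$, and $E|\psi(Z)-P_0(Z)|=O(\beta)$. Lemma \ref{lem:unif}, applied to $\psi$ and to $\chi$ with weight $1$, now gives (\ref{eq:U1}) with $\gamma_1=E\chi(Z)$.

For (\ref{eq:U2}), drop $\chi$ from (\ref{eq:point}). Condition on $h_j$, apply Lemma \ref{lem:unif} to $\psi$ and the other rows with the weight $w(\langle\cdot,\hat h_j\rangle)$, and take a union bound over $j$. With $\varrho=\langle\hat h_j,x\rangle$, the resulting mean is within $O(\beta)$ of
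\[
E\big[w(\langle h_i,\hat h_j\rangle)P_0(t_i)\,\big|\,h_j\big]=\sum_{r=0}^{2k+1}\frac{\varrho^r}{r!}\,E[w(Z)\He_r(Z)]\;E[P_0(Z)\He_r(Z)].
\]
Since $\gamma_0=0$, only the term $r=1$ survives. It equals $-\gamma_2\varrho$ with $\gamma_2>0$, because $EZP_0(Z)=E(Z-\kappa)^2q(Z)^2>0$.
\end{proof}

\subsection{Choosing the scale}

We work on the event of Lemma \ref{lem:P} and assume also that $\max_i\|h_i\|_2\leq2\sqrt n$. Let $L_0=4\sqrt n$. Then $\kappa+L_0-t_i$ is nonnegative on the sphere, so it lies in $\cM_0$. For a number $\ell_*\in[4,\sqrt n]$ to be chosen, put
\[
d=\big\lceil\sqrt{L_0/\ell_*}\,\big\rceil\geq2,\qquad\ell_0=L_0/d^2\in[\ell_*/4,\ell_*].
\]

\emph{The case $|\kappa|<z_{k+1}$.} Here $\gamma_0>0$. Take $\ell_*=c\,\alpha^{1/(2k-1)}$ with $c$ small, and then $\alpha_0$ large, so that $\ell_*\geq4$ and $C_1\delta(\ell_*)<\gamma_0$. By (\ref{eq:rule}) and (\ref{eq:U1}) with $\ell=\ell_0$, the cone $\cM_{(2k+2)d}$ contains a negative constant. Thus
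\begin{equation}
D_*\leq(2k+2)d\leq C\Delta_k.\label{eq:up1}
\end{equation}

\emph{The case $|\kappa|=z_{k+1}$.} Now $\gamma_0=0$, and the gain $\gamma_1/\ell$ in (\ref{eq:U1}) is too small at the scale just used. We first use the other patterns to shorten the range of each $t_j$. Put
\[
\ell_*=\frac{\alpha^{1/(2k-1)}}{\log^4\alpha},\qquad C_2=\frac{C_1}{\gamma_2},\qquad\ell_1=4\big(|\kappa|+C_2\ell_*\beta\big)\geq4.
\]
Suppose that $\ell_1\leq\ell\leq\ell_0$ and that $\kappa+\ell d^2-t_i\in\cM_D$ for all $i$. By (\ref{eq:rule}), (\ref{eq:U2}) and $\|h_j\|_2\leq L_0$,
\[
C_2\ell_0d^2\delta(\ell)-t_j\in\cM_{D+(2k+2)d}\qquad\mbox{for all }j.
\]
For large $\alpha_0$,
\[
|\kappa|+C_2\ell_0\delta(\ell)\leq\frac{\ell_1}4+C_2\frac{\ell_*^{2k-1}}\alpha\,\ell\leq\frac\ell2.
\]
Hence $\kappa+(\ell/2)d^2-t_j\in\cM_{D+(2k+2)d}$ for all $j$. So $\ell$ can be halved at a cost of $(2k+2)d$ in the degree.

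Starting from $\ell_0$, after $O(\log\alpha)$ such rounds we reach a value $\ell$ with $1\leq\ell<\ell_1$. At this value
\[
\ell\delta(\ell)\leq\ell_1\beta+\ell_1^{2k}/\alpha.
\]
The right side tends to $0$ as $\alpha\to\infty$. Indeed, $\ell_1$ is bounded if $k\geq2$. If $k=1$, then $\ell_1=O(\alpha^{1/2}\log^{-5/2}\alpha)$ and $\beta=O(\alpha^{-1/2}\log^{3/2}\alpha)$. For large $\alpha_0$ the right side of (\ref{eq:U1}) is therefore negative. One more use of (\ref{eq:rule}) gives
\begin{equation}
D_*\leq Cd\log\alpha\leq C'\Delta_k\log^3\alpha.\label{eq:up2}
\end{equation}

Together with Section \ref{sec:lower}, these bounds determine the degree at every negative threshold.

\begin{theorem}\label{thm:all}
Fix $\kappa<0$, and let $k$ satisfy $z_k<|\kappa|\leq z_{k+1}$. There are constants $\alpha_0$ and $C$ with the following property. Let $H$ have i.i.d.\ standard normal entries, with $\alpha_0\leq\alpha=\alpha(n)\leq n^{k-1/2}$. Then, with probability tending to one,
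\[
\Big\lfloor\frac{n^{1/4}\alpha^{-1/(4k-2)}}{\log^5n}\Big\rfloor\leq D_*\leq C\,n^{1/4}\alpha^{-1/(4k-2)}\log^3\alpha.
\]
The factor $\log^3\alpha$ can be omitted unless $|\kappa|=z_{k+1}$.
\end{theorem}
\begin{proof}
Combine Theorem \ref{thm:lower} and the remark after it with (\ref{eq:up1}) and (\ref{eq:up2}).
\end{proof}

Table \ref{tab:deg} shows the first three ranges. Adding patterns cannot increase $D_*$, so for $\alpha>n^{k-1/2}$ the degree is at most polylogarithmic.

\begin{table}[htb]
\caption{The least degree of a multiplier, up to logarithmic factors}\vspace{.1in}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{||c||c|c|c||}\hline\hline
$\kappa$ & $[-1,0)$ & $[-\sqrt3,-1)$ & $[-\sqrt{3+\sqrt6},-\sqrt3)$\\ \hline
$k$ & $1$ & $2$ & $3$\\ \hline
$D_*$ & $n^{1/4}\alpha^{-1/2}$ & $n^{1/4}\alpha^{-1/6}$ & $n^{1/4}\alpha^{-1/10}$\\ \hline\hline
\end{tabular}
\label{tab:deg}
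\end{table}

\section{Conclusion}\label{sec:conc}

The change at $\kappa=0$ suggested in \cite{Sto13b} is visible in the dual variable of (\ref{eq:xi}). In the linear regime a constant or affine multiplier suffices for $\kappa\geq0$, while every fixed $\kappa<0$ requires degree $n^{1/4-o(1)}$. The simple choice $\lambda_i=F_d(u_i)$ of Section \ref{sec:neg}, in which each multiplier looks at one pattern, is then optimal up to logarithms. By Theorem \ref{thm:det}(b), random patterns are also nearly the worst case among polynomially many patterns of length $O(\sqrt n)$ that are infeasible with a fixed slack in the threshold.

Three questions remain open. We do not know whether the logarithmic factors can be removed. We have kept $\kappa$ fixed, so we do not describe how the degree passes from $1$ to $n^{1/4}$ when $\kappa$ tends to $0$ with $n$. Finally, $D_*$ ignores the cost of checking (\ref{eq:mult}). Our upper bounds therefore give no algorithm, and the Lasserre degree in the linear regime may be much larger than $n^{1/4}$.

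\begin{thebibliography}{99}

\bibitem{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{DKS17} I.~Diakonikolas, D.~Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.

\bibitem{DKPP24} I.~Diakonikolas, S.~Karmalkar, S.~Pang and A.~Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426, 2024.

\bibitem{FP16} S.~Franz and G.~Parisi. The simplest model of jamming. \emph{J. Phys. A}, 49:145001, 2016.

\bibitem{Gar88} E.~Gardner. The space of interactions in neural network models. \emph{J. Phys. A}, 21:257--270, 1988.

\bibitem{GJJPR20} M.~Ghosh, F.~G.~Jeronimo, C.~Jones, A.~Potechin and G.~Rajendran. Sum-of-squares lower bounds for Sherrington--Kirkpatrick via planted affine planes. \emph{FOCS}, 2020.

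\bibitem{Jan97} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{KKW05} S.~Kim, M.~Kojima and H.~Waki. Generalized Lagrangian duals and sums of squares relaxations of sparse polynomial optimization problems. \emph{SIAM J. Optim.}, 15:697--719, 2005.

\bibitem{Las01} J.~B.~Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.}, 11:796--817, 2001.

\bibitem{MZZ21} A.~Montanari, Y.~Zhong and K.~Zhou. Tractability from overparametrization: the example of the negative perceptron. arXiv:2110.15824, 2021.

\bibitem{NS94} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity}, 4:301--313, 1994.

\bibitem{OAI26} OpenAI. The free energy of the spherical random perceptron; Microscopic jamming in the negative spherical perceptron. Preprints, github.com/openai/math, September 2026.

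\bibitem{ST03} M.~Shcherbina and B.~Tirozzi. Rigorous solution of the Gardner problem. \emph{Comm. Math. Phys.}, 234:383--422, 2003.

\bibitem{Spa08} R.~\v{S}palek. A dual polynomial for OR. arXiv:0803.4516, 2008.

\bibitem{Sto13a} M.~Stojnic. Another look at the Gardner problem. arXiv:1306.3979, 2013.

\bibitem{Sto13b} M.~Stojnic. Negative spherical perceptron. arXiv:1306.3980, 2013.

\bibitem{Sto23} M.~Stojnic. Fl RDT based ultimate lowering of the negative spherical perceptron capacity. arXiv:2312.16531, 2023.

\bibitem{BGH26} A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F.~Vargas and J.~Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

\end{thebibliography}

\end{document}
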